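\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{latexsym,theorem}
\allowdisplaybreaks

{\theorembodyfont{\slshape}\newtheorem{theorem}{Theorem}[section]}
{\theorembodyfont{\slshape}\newtheorem{lemma}[theorem]{Lemma}}
{\theorembodyfont{\slshape}\newtheorem{corollary}[theorem]{Corollary}}
{\theorembodyfont{\slshape}\newtheorem{proposition}[theorem]{Proposition}}
{\theorembodyfont{\upshape}\newtheorem{problem}[theorem]{Problem}}
{\theorembodyfont{\upshape}\newtheorem{remark}[theorem]{Remark}}
{\theorembodyfont{\upshape}\newtheorem{assumption}[theorem]{Assumption}}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf
Limits of Data-Driven Controller Synthesis for Autoregressive Systems with Disturbance-Only Modes under Energy Bounds}
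\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper we study what noisy input-output data can certify when the state of an autoregressive system has $d\geq 1$ directions that are reached by the disturbance, but not by the control input or the initial state. The disturbance has $m_w$ components and is described by a positive definite energy bound which is at least $\kappa$ times its true energy. If $\kappa\geq 1+m_w/d$, the plants consistent with the data cannot be stabilized with a common quadratic Lyapunov function. If $\kappa\geq\min\{2,(1+m_w/d)^2\}$, one of them cannot be stabilized at all. This holds for every input, record length and signal-to-noise ratio. For stabilizable plants, white disturbances and long records, we find the exact thresholds on $\kappa$. We also find the vanishing-noise limits of the certified $H_2$ level and, without disturbance feedthrough, of the certified $H_\infty$ level. For $\kappa>1$ these limits exceed the model-based optimum whenever the latter is nonzero.
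\end{abstract}

\section{INTRODUCTION}

In this paper we derive limits of data-driven controller synthesis for autoregressive (AR) systems
\begin{equation}
\label{AR}
y(t)+\sum_{i=1}^{l}A_iy(t-i)=\sum_{i=0}^{l}B_iu(t-i)+B_ww(t),
\end{equation}
with output $y(t)\in\mathbb{R}^p$, control input $u(t)\in\mathbb{R}^m$ and disturbance $w(t)\in\mathbb{R}^{m_w}$. The matrix $B_w$ is known and has full column rank. The other coefficients are unknown. In the informativity approach \cite{survey,slemma}, a controller has to work for every plant which explains a recorded trajectory within a given disturbance bound.

Synthesis conditions for \eqref{AR} in terms of linear matrix inequalities (LMIs) are given in \cite{berberich,steentjes,behavioral}. They are built on a window of $l$ past inputs and outputs. This window is controllable from $u$ only if $n=pl$, where $n$ is the order of the channel $u\to y$. For $n<pl$, the state is reduced in \cite{alsalti} and the plant is augmented in \cite{li}. Kristovi\'c, Joki\'c and Lazar \cite{source} restrict the state to the span of the data. They obtain LMIs for dissipativity and $H_2$ performance which are exact for a common storage function and do not need $n=pl$; see also \cite{sequel}.

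In the example of \cite{source}, the certified performance approaches the model-based optimum as the noise decreases. There, $B_w$ is chosen so that the disturbance reaches no state that the control input cannot reach. The theorems of \cite{source} do not require this, and we ask what happens without it. The question arises in two common situations:
\begin{itemize}
\item[\emph{i})] $n<pl$ and every output is disturbed;
\item[\emph{ii})] $l$ is larger than the true lag, which is mentioned in \cite[Remark~IV.3]{source} as a possible source of conservatism.
\end{itemize}
In both, for an experiment from rest, some $d\geq1$ directions of the state are excited by the disturbance only. The rank conditions on the data can still hold. In these directions, however, a smaller disturbance also means a smaller excitation. The outcome is then decided by the factor $\kappa$ by which the energy bound exceeds the true disturbance energy. Our results are as follows.
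\begin{itemize}
\item For every experiment and every positive definite energy bound, the LMIs are infeasible if $\kappa\geq1+m_w/d$. No controller of any kind works if $\kappa\geq\min\{2,(1+m_w/d)^2\}$ (Theorem~\ref{ThmAll}). The first threshold is sharp when $m_w$ divides $d$. The second is sharp for $d=m_w$, and to first order in $1/d$ for $m_w=1$.
\item For a stabilizable plant, white disturbance and long records, the exact thresholds are $1+1/\tau$ and $1+1/\tau_{\mathbb R}$. Here $\tau$ and $\tau_{\mathbb R}$ depend only on the dynamics in the $d$ directions, and $\tau_{\mathbb R}\leq\tau\leq4\tau_{\mathbb R}$ (Theorem~\ref{ThmThr}).
\item In the same setting, and without disturbance feedthrough, let $r=\sqrt{(\kappa-1)\tau}<1$. As the noise vanishes, the certified $H_2$ and $H_\infty$ levels exceed the model-based ones by a factor between $1/\sqrt{1-r^2}$ and $1/(1-r)$ (Theorem~\ref{ThmPerf}). If the $d$ directions come only from $k$ superfluous lags and the experiment starts from rest, the $H_\infty$ factor is exactly $1/(1-\sqrt{k(\kappa-1)})$.
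\end{itemize}

The closest earlier result is \cite[Proposition~2]{dinh}, where noise-free data of an overparametrized single-input single-output model are shown to admit an unstabilizable explanation. That paper also applies the idea numerically to individual noisy records, and proves feasibility at small noise when the order is known. Limits on the tolerable noise level for state data are studied in \cite{scalar,minimal}, and \cite{minimal} also argues through an unstabilizable explanation. In contrast, our thresholds hold for noisy multivariable data of full rank and do not depend on the noise level. To the best of our knowledge, they and the performance limits are new.

\subsubsection*{Notation}
We write $|x|$ for the Euclidean norm, $|x|_P^2=x^*Px$, and $\|M\|$ for the spectral norm. The symbols $M^\top$, $M^*$ and $M^\dagger$ denote the transpose (without conjugation), the conjugate transpose and the pseudo-inverse. The controllability matrix of $(A,B)$ is $\mathcal C(A,B)$, and $\col(\cdot)$ stacks its arguments. A matrix is Schur if its eigenvalues lie in the open unit disc. Throughout, $\zeta=e^{j\omega}$, and $\langle f\rangle$ is the mean of $f$ over the unit circle.

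\section{Preliminaries}
This section collects the standard tools that we use.

\subsection{Performance certificates}
\label{SecCert}
For the system $x(t+1)=Ax(t)+Ew(t)$, $z(t)=Cx(t)+\tilde Dw(t)$, consider the inequality
\begin{equation}
\label{cert}
|Ax+Ew|_P^2-|x|_P^2+\theta|Cx|^2<|w|^2
\end{equation}
for all $(x,w)\neq0$, where $P\succ0$ and $\theta\geq0$. It implies $A^\top PA\prec P$. Let $T$ be the transfer function from $w$ to $z$.

If $\tilde D=0$, then by the bounded real lemma $A$ is Schur and $\|T\|_\infty<\gamma$ if and only if \eqref{cert} holds with $\theta=\gamma^{-2}$ for some $P\succ0$.

For $\theta=0$, \eqref{cert} says that $P^{1/2}\begin{pmatrix}AP^{-1/2}&E\end{pmatrix}$ is a strict contraction, that is, $P^{-1}\succ AP^{-1}A^\top+EE^\top$. The $H_2$ conditions of \cite{source} for a level $\mu$ are therefore \eqref{cert} with $\theta=0$ and
\[
\tr(CP^{-1}C^\top)+\tr(\tilde D\tilde D^\top)<\mu^2 .
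\]

\subsection{Norm-bounded perturbations}
The strict S-lemma \cite[Section~2.6.3]{boyd} concerns real quadratic forms $q_0,q_1$, where $q_1$ takes a positive value. If $q_0<0$ at all nonzero points at which $q_1\geq0$, then $q_0+\alpha q_1$ is negative definite for some $\alpha\geq0$. It gives the following form of the scaled small-gain condition, cf.\ \cite{packard}.

\begin{lemma}
\label{LemS}
Let $P\succ0$, $\Pi\neq0$ and $\rho>0$. Inequality \eqref{cert} holds with $A+E\Lambda\Pi$ in place of $A$, for all real $\Lambda$ with $\|\Lambda\|\leq\rho$, if and only if there is $a\in(0,1)$ such that
\begin{equation}
\label{scaled}
|Ax+Ev|_P^2-|x|_P^2+\theta|Cx|^2+\tfrac{a\rho^2}{1-a}|\Pi x|^2<a|v|^2
\end{equation}
for all $(x,v)\neq0$.
\end{lemma}
\begin{proof}
The vector $e=\Lambda\Pi x$ ranges over all $e$ with $\rho^2|\Pi x|^2-|e|^2\geq0$. By the S-lemma, the first condition holds if and only if
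\[
|Ax+E(w+e)|_P^2-|x|_P^2+\theta|Cx|^2+\alpha\rho^2|\Pi x|^2
\]
is smaller than $|w|^2+\alpha|e|^2$ for some $\alpha\geq0$ and all $(x,w,e)\neq0$. Taking $x=0$, $w=0$ shows that $\alpha>0$. The minimum of $|w|^2+\alpha|e|^2$ subject to $w+e=v$ is $a|v|^2$, where $a=\alpha/(1+\alpha)$. This gives \eqref{scaled}.
\end{proof}

\begin{remark}
\label{RemSG}
Suppose that the matrices $F+G\Lambda$, $\|\Lambda\|\leq\rho$, have a common quadratic Lyapunov function. A small multiple of it satisfies the first condition of Lemma~\ref{LemS} with $(A,E,\Pi,\theta)=(F,G,I,0)$. Inequality \eqref{scaled} extends to complex vectors. Inserting $x=(\zeta I-F)^{-1}Gv$ gives $\rho\|(\zeta I-F)^{-1}G\|<1$ for all $\zeta$.~$\hfill\Box$
\end{remark}

\subsection{Input normal pairs}
\label{SecNormal}
A real pair $(F,G)$ with $F\in\mathbb R^{d\times d}$, $d\geq1$, is \emph{input normal} if $F$ is Schur and $FF^\top+GG^\top=I$. Every controllable pair with $F$ Schur takes this form in coordinates which are unique up to an orthogonal transformation. For such a pair we define
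\begin{equation}
\label{tau}
\begin{gathered}
V(\zeta):=(\zeta I-F)^{-1}G,\qquad \tau:=\max_\zeta\|V(\zeta)\|^2,\\
\tau_{\mathbb R}^{-1}:=\min\{\|\Lambda\|^2 \mid \Lambda\text{ real},\ F+G\Lambda\text{ not Schur}\}.
\end{gathered}
\end{equation}
Thus $\tau^{-1/2}$ and $\tau_{\mathbb R}^{-1/2}$ are the complex and the real stability radius \cite{hp}. The latter can be computed by the formula in \cite{qiu}.

\section{Problem definition}

\subsection{The plant and its disturbance-only modes}
As in \cite{source}, let
\[
\chi(t):=\col(y(t-1),\dots,y(t-l),u(t-1),\dots,u(t-l)),
\]
and write \eqref{AR}, together with a known performance output, as
\begin{equation}
\label{ext}
\begin{split}
\chi(t+1)&=A_z\chi(t)+B_zu(t)+\hat Bw(t),\\
z(t)&=C_z\chi(t)+D_zu(t)+\tilde Dw(t),
\end{split}
\end{equation}
where $\hat B=\col(B_w,0)$. For an experiment which starts at $\chi(0)$, define
\begin{align*}
\mathcal R_0&:=\im\mathcal C\big(A_z,\begin{pmatrix}B_z&\chi(0)\end{pmatrix}\big),\\
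\mathcal R&:=\mathcal R_0+\im\mathcal C(A_z,\hat B),\qquad d:=\dim\mathcal R-\dim\mathcal R_0 .
\end{align*}
The state stays in $\mathcal R$. Extend a basis of $\mathcal R_0$ to a basis of $\mathcal R$, and let $x\in\mathbb R^{\tilde n}$ be the coordinates of $\chi$. Then \eqref{ext} becomes
\begin{equation}
\label{red}
\begin{split}
x(t+1)&=Ax(t)+Bu(t)+Ew(t),\\
z(t)&=Cx(t)+D_zu(t)+\tilde Dw(t).
\end{split}
\end{equation}
Let $\xi=\Pi x$ consist of the last $d$ entries of $x$. The subspace $\mathcal R_0$ is invariant and contains $\im B_z$ and $\chi(0)$. Hence $\Pi B=0$ and $\Pi A=F\Pi$ for some $F$. With $G:=\Pi E$,
\begin{equation}
\label{hid}
\xi(t+1)=F\xi(t)+Gw(t),\qquad \xi(0)=0 .
\end{equation}
The pair $(F,G)$ is controllable by the definition of $\mathcal R$. We call the eigenvalues of $F$ the \emph{disturbance-only modes}, and we set $g:=\rank G\leq\min\{m_w,d\}$.

\begin{remark}
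\label{RemD}
We say that the start is \emph{undisturbed} if $\chi(0)\in\im\mathcal C(A_z,B_z)$, for instance if $\chi(0)=0$. Then $d=0$ is exactly the condition $\im\mathcal C(A_z,\hat B)\subseteq\im\mathcal C(A_z,B_z)$ from the example in \cite{source}. Moreover, $\mathcal R_0$ consists of the windows of length $l$ of a minimal realization of $u\to y$, so $\dim\mathcal R_0=n+ml$, cf.\ \cite[Lemma~1]{li}. If $B_w=I$, every window is reachable, and $d=pl-n$.~$\hfill\Box$
\end{remark}

\subsection{The set of plants consistent with data}
Let $Z$, $\Xi$ and $W$ be the matrices with columns $\col(x(t),u(t))$, $\xi(t)$ and $w(t)$, for $t=0,\dots,N-1$. The designer knows the recorded inputs and outputs, and an energy bound
\begin{equation}
\label{bound}
WW^\top\preceq\Omega,\qquad\Omega\succ0 .
\end{equation}
For $\Delta\in\mathbb R^{m_w\times(\tilde n+m)}$, let \emph{plant $\Delta$} be \eqref{red} with
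\[
\begin{pmatrix}A&B\end{pmatrix}\quad\text{replaced by}\quad\begin{pmatrix}A&B\end{pmatrix}+E\Delta .
\]
It is the restriction to $\mathcal R$ of an AR system with the same $l$ and $B_w$, and it produces the record under the disturbance $W-\Delta Z$. All plants in
\begin{equation}
\label{Sigma}
\Sigma:=\{\Delta\mid(W-\Delta Z)(W-\Delta Z)^\top\preceq\Omega\}
\end{equation}
are therefore consistent with the data.

Under the assumptions of \cite{source}, the recorded states span $\mathcal R$ and $Z$ has full row rank. Then $\Sigma$ is the whole consistent set of \cite{source}. Indeed, if a model explains the record with a disturbance $W'$, its coefficients on $\mathcal R\times\mathbb R^m$ differ from the true ones by $B_w(W-W')Z^\dagger$. Our negative results need no rank assumption.

\subsection{The certified performance}
The controller is $u=Kx$, as in \cite{source}. With plant $\Delta$ it gives the closed-loop matrices
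\[
A_K^\Delta:=A+BK+E\Delta\col(I,K),\qquad C_K:=C+D_zK .
\]
A set $\mathcal S$ of plants is \emph{quadratically stabilizable} if, for some $K$, the matrices $A_K^\Delta$, $\Delta\in\mathcal S$, have a common quadratic Lyapunov function. A triple $(K,P,\theta)$ is a \emph{certificate} for $\mathcal S$ if \eqref{cert} holds for $(A_K^\Delta,E,C_K)$ and all $\Delta\in\mathcal S$.

The symbol $J(\mathcal S)$ stands for either of two infima over all certificates:
\begin{itemize}
\item[\emph{a})] in the $H_\infty$ case, where we always assume $\tilde D=0$, the infimum of the level $\theta^{-1/2}$ with $\theta>0$;
\item[\emph{b})] in the $H_2$ case, where $\tilde D$ is arbitrary, the infimum of the level $\tr(C_KP^{-1}C_K^\top)^{1/2}$ with $\theta=0$. The certified $H_2$ norm $\mu$ then satisfies $\mu^2=J^2+\tr(\tilde D\tilde D^\top)$.
\end{itemize}
The model-based optimum is $J_\star:=J(\{0\})$.

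Under the assumptions of \cite[Theorems~IV.1 and IV.2]{source}, $J(\Sigma)$ is what the LMIs there compute. Their feasibility, for any admitted supply rate or $H_2$ level, implies that $\Sigma$ is quadratically stabilizable. Our proofs use only the definitions above.

\subsection{The problem}
\begin{problem}
Let $\Omega$ exceed the disturbance energy by a factor $\kappa>1$.
\begin{enumerate}
\item[\emph{a})] Determine for which $\kappa$ an experiment can give a set $\Sigma$ which is quadratically stabilizable, or which is stabilized by any controller at all.
\item[\emph{b})] Determine the limit of $J(\Sigma)$ as the disturbance and its bound are scaled to zero, and compare it with $J_\star$.~$\hfill\Box$
\end{enumerate}
\end{problem}

\section{Limits of controller synthesis}

The plants $\Delta=\begin{pmatrix}\Lambda\Pi&0\end{pmatrix}$, $\Lambda\in\mathbb R^{m_w\times d}$, play the central role. Such a plant belongs to $\Sigma$ if and only if
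\begin{equation}
\label{core}
(W-\Lambda\Xi)(W-\Lambda\Xi)^\top\preceq\Omega .
\end{equation}
By \eqref{hid}, this condition does not involve the input. Under every controller, this plant obeys
\begin{equation}
\label{hid2}
\xi(t+1)=(F+G\Lambda)\xi(t)+Gw(t).
\end{equation}
We first bound the size of the smallest destabilizing $\Lambda$.

\subsection{Stability radii of input normal pairs}
The ratio of the real to the complex stability radius is unbounded in general \cite{hp}, although for first-order eigenvalue sensitivity the two kinds of perturbation differ by at most $\sqrt2$ \cite{byers}. The next lemma shows that the ratio of the radii in \eqref{tau} is at most two.

\begin{lemma}
\label{LemRad}
Let $(F,G)$ be input normal of order $d$, and let $\delta:=d/\rank G$. Then
\begin{enumerate}
\item[\emph{i})] $\tau\geq\delta$;
\item[\emph{ii})] $\|V(\pm1)\|^2\leq\tau_{\mathbb R}\leq\tau\leq4\tau_{\mathbb R}$;
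\item[\emph{iii})] $1+1/\tau_{\mathbb R}\leq\min\{2,(1+1/\delta)^2\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: elementary bounds.}
The real matrix $\langle V^*V\rangle=\sum_{i\geq0}(F^iG)^\top F^iG$ has trace $d$ and rank at most $\rank G$. So there is a real unit vector $v_0$ with
\begin{equation}
\label{v0}
\langle|Vv_0|^2\rangle\geq\delta ,
\end{equation}
which proves \emph{i}).

Take a polar decomposition $F=F_pO$, with $F_p=(FF^\top)^{1/2}$ and $O$ orthogonal, and let $\Lambda=G^\top(I+F_p)^{-1}O$. Since $GG^\top=I-F_p^2$, we get $F+G\Lambda=O$ and
\[
\Lambda^\top\Lambda=O^\top(I-F_p)(I+F_p)^{-1}O\preceq I .
\]
Hence the minimum in \eqref{tau} exists, and $\tau_{\mathbb R}\geq1$.

By continuity, a minimizer $\Lambda$ places an eigenvalue $\zeta$ on the unit circle. Its eigenvector satisfies $\xi=V(\zeta)\Lambda\xi$, so $\tau_{\mathbb R}\leq\tau$. For a real unit vector $v$ with $\xi=V(\pm1)v\neq0$, the choice $\Lambda=v\xi^\top/|\xi|^2$ produces the eigenvalue $\pm1$. Therefore $\|V(\pm1)\|^2\leq\tau_{\mathbb R}$.

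\emph{Step 2: real interpolation} (cf.\ \cite{qiu}).
Let $S(\zeta):=V(\zeta)^\top V(\zeta)$. We claim that for all $\zeta$ and all complex unit vectors $v$,
\begin{equation}
\label{interp}
|V(\zeta)v|^2\leq\tau_{\mathbb R}+|v^\top(S(\zeta)-\tau_{\mathbb R}I)v| .
\end{equation}
Put $\xi=V(\zeta)v$. For complex $c$ with $|c|=1$,
\begin{multline*}
2|\re(c\xi)|^2-2\tau_{\mathbb R}|\re(cv)|^2\\
=|\xi|^2-\tau_{\mathbb R}+\re\big(c^2(\xi^\top\xi-\tau_{\mathbb R}v^\top v)\big).
\end{multline*}
If \eqref{interp} fails, this is positive for all such $c$. Then $\re(c\xi)\mapsto\re(cv)$, $c\in\mathbb C$, is a well-defined real linear map on a plane. Its extension $\Lambda$ by zero on the orthogonal complement satisfies $\|\Lambda\|^2<1/\tau_{\mathbb R}$ and $\Lambda\xi=v$. But then $(F+G\Lambda)\xi=\zeta\xi$, which contradicts \eqref{tau}.

\emph{Step 3: a pointwise bound on $S$.}
We use the standard all-pass completion \cite{heuberger}. Choose real $H_1,H_2$ so that $\left(\begin{smallmatrix}F&G\\H_1&H_2\end{smallmatrix}\right)$ is orthogonal, and let $L:=H_1V+H_2$. The orthogonal matrix maps $\col(V(\zeta),I)$ to $\col(\zeta V(\zeta),L(\zeta))$. Hence, for $\zeta,\zeta'$ on the unit circle,
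\begin{equation}
\label{kernel}
(\zeta'\zeta-1)V(\zeta')^\top V(\zeta)=I-L(\zeta')^\top L(\zeta).
\end{equation}
The case $\zeta'=\bar\zeta$ shows that $L(\zeta)$ is unitary. So $\Psi:=L(\zeta)^\top L(\zeta)$ is unitary, and $L(\bar\zeta)\Psi=L(\zeta)$. The case $\zeta'=\zeta$ reads
\begin{equation}
\label{Psi}
(\zeta^2-1)S(\zeta)=I-\Psi .
\end{equation}
For $s=\pm1$, \eqref{kernel} also gives
\begin{align*}
(s\zeta-1)V(s)^\top V(\zeta)&=I-L(s)^\top L(\zeta),\\
(s\bar\zeta-1)V(s)^\top V(\bar\zeta)\Psi&=\Psi-L(s)^\top L(\zeta).
\end{align*}
Subtract these equations, use \eqref{Psi}, and divide by $s\zeta-1$. With $\tilde V:=\bar\zeta V(\bar\zeta)\Psi$, the result is
\[
(s\zeta+1)S(\zeta)=V(s)^\top\big(V(\zeta)+s\tilde V\big),
\]
which extends to $\zeta=s$ by continuity. We have $|1+\zeta|^2+|1-\zeta|^2=4$ and $\|\tilde V\|^2\leq\tau$. For a unit vector $v$, Step~1 and the parallelogram law now give
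\begin{align*}
4|Sv|^2&\leq\tau_{\mathbb R}\big(|(V+\tilde V)v|^2+|(V-\tilde V)v|^2\big)\\
&=2\tau_{\mathbb R}\big(|Vv|^2+|\tilde Vv|^2\big)\leq4\tau_{\mathbb R}\tau .
\end{align*}
With \eqref{interp} we obtain $\tau\leq2\tau_{\mathbb R}+\sqrt{\tau_{\mathbb R}\tau}$, that is, $\sqrt{\tau/\tau_{\mathbb R}}\leq2$. This completes \emph{ii}).

\emph{Step 4: a mean-square bound on $S$.}
Let $f:=v_0^\top Sv_0=\sum_{i\geq2}f_i\zeta^{-i}$. The coefficients are real and decay geometrically. By \eqref{Psi}, $|1-(\zeta^2-1)f|\leq1$. Squaring this and using $\zeta^2-1=2j\zeta\sin\omega$, we get for $\sin\omega\neq0$
\[
|f(\zeta)|^2\leq\sum_{i\geq2}f_i\,\frac{\sin((i-1)\omega)}{\sin\omega}.
\]
The quotient has mean one for even $i$ and mean zero for odd $i$. Therefore
\[
\langle|f|^2\rangle\leq\tfrac12\big(f(1)+f(-1)\big)\leq\tau_{\mathbb R}.
\]
Now average \eqref{interp} with $v=v_0$. By \eqref{v0}, the Cauchy--Schwarz inequality and $\langle f\rangle=0$,
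\[
\delta\leq\tau_{\mathbb R}+\langle|f-\tau_{\mathbb R}|^2\rangle^{1/2}\leq\tau_{\mathbb R}+\sqrt{\tau_{\mathbb R}^2+\tau_{\mathbb R}} .
\]
This implies $\delta^2\leq(2\delta+1)\tau_{\mathbb R}$, that is, $1+1/\tau_{\mathbb R}\leq(1+1/\delta)^2$. Together with $\tau_{\mathbb R}\geq1$, it proves \emph{iii}).
\end{proof}

\subsection{Limits which hold for every experiment}
The first theorem assumes nothing about the input, the record length, or the size and the distribution of the disturbance.

\begin{theorem}
\label{ThmAll}
Let $d\geq1$, $\Omega\succ0$ and $\Omega\succeq\kappa WW^\top$.
\begin{enumerate}
\item[\emph{i})] If $\kappa\geq1+g/d$, then $\Sigma$ is not quadratically stabilizable.
\item[\emph{ii})] If $\kappa\geq\min\{2,(1+g/d)^2\}$, then $\Sigma$ contains an unstabilizable plant. For this plant there is a bounded disturbance which makes $(u,y)$ unbounded under every controller.
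\end{enumerate}
\end{theorem}

\emph{Proof of Theorem~\ref{ThmAll}:}
Let $\Lambda_0:=W\Xi^\dagger$, $W_r:=W-\Lambda_0\Xi$, $F_0:=F+G\Lambda_0$ and $\Upsilon:=(\Omega/\kappa)^{1/2}$. Then
\[
W_r\Xi^\top=0,\qquad W_rW_r^\top\preceq WW^\top\preceq\Upsilon^2 .
\]
In particular, $\Lambda_0$ satisfies \eqref{core}. If $F_0$ is not Schur, the corresponding plant is unstabilizable by \eqref{hid2}, and $\Sigma$ is not quadratically stabilizable either.

Suppose now that $F_0$ is Schur. The pair $(F_0,G\Upsilon)$ is controllable, so the solution of
\[
\Gamma=F_0\Gamma F_0^\top+G\Upsilon^2G^\top
\]
is positive definite. We compare $\Gamma$ with $\Xi\Xi^\top$ by a shift argument familiar from linear prediction \cite{vaidyanathan}. The matrix $F_0\Xi+GW_r$ has the columns $\xi(1),\dots,\xi(N)$. Since $\xi(0)=0$,
\begin{align*}
\Xi\Xi^\top&\preceq(F_0\Xi+GW_r)(F_0\Xi+GW_r)^\top\\
&\preceq F_0\Xi\Xi^\top F_0^\top+G\Upsilon^2G^\top .
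\end{align*}
Iterating this inequality gives $\Xi\Xi^\top\preceq\Gamma$.

Consider $\Lambda=\Lambda_0+\Upsilon\Lambda'\Gamma^{-1/2}$ with $\|\Lambda'\|^2\leq\kappa-1$. The left-hand side of \eqref{core} equals
\[
W_rW_r^\top+\Upsilon\Lambda'\Gamma^{-1/2}\Xi\Xi^\top\Gamma^{-1/2}\Lambda'^\top\Upsilon\preceq\kappa\Upsilon^2=\Omega .
\]
So all these $\Lambda$ give plants in $\Sigma$. Moreover,
\[
\Gamma^{-1/2}(F+G\Lambda)\Gamma^{1/2}=F'+G'\Lambda',
\]
where $F':=\Gamma^{-1/2}F_0\Gamma^{1/2}$ and $G':=\Gamma^{-1/2}G\Upsilon$ form an input normal pair with $\rank G'=g$.

For \emph{i}), suppose that $A_K^\Delta P^{-1}(A_K^\Delta)^\top\prec P^{-1}$ on $\Sigma$ for some $K$ and $P\succ0$. For the plants above we have $\Pi A_K^\Delta=(F+G\Lambda)\Pi$. Hence $(\Pi P^{-1}\Pi^\top)^{-1}$ is a common Lyapunov matrix for the matrices $F+G\Lambda$. Remark~\ref{RemSG} and Lemma~\ref{LemRad}\emph{i}), applied to $(F',G')$, give $(\kappa-1)d/g<1$. This contradicts the hypothesis.

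For \emph{ii}), Lemma~\ref{LemRad}\emph{iii}) provides $\Lambda'$ with $\|\Lambda'\|^2\leq\kappa-1$ for which $F+G\Lambda$ is not Schur.

Finally, whenever $F+G\Lambda$ is not Schur, the controllable system \eqref{hid2} has an unbounded response to some bounded $w$. This response does not depend on $u$, and $\xi$ is a linear function of the last $l$ inputs and outputs. Thus $(u,y)$ is unbounded.~$\hfill\blacksquare$

For $B_w=I$, $n<pl$ and an undisturbed start, Remark~\ref{RemD} turns \emph{i}) into infeasibility for all $\kappa\geq1+p/(pl-n)$.

\subsection{The performance limit for white disturbances}
We call an input \emph{exciting} if, for $w=0$, the vectors $\col(\chi(t),u(t))$, $t<N$, span $\mathcal R_0\times\mathbb R^m$. Every input which is persistently exciting of sufficiently high order has this property \cite{yu}. The next assumption includes the noise model of the example in \cite{source}.

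\begin{assumption}
\label{AssW}
The state $\chi(0)$ is fixed and $(A,B)$ is stabilizable. The disturbance is $w=\sigma\bar w$ with $\sigma>0$, where the $\bar w(t)$ are independent and identically distributed with zero mean and identity covariance. The bound is $\Omega=\kappa N\sigma^2I$ with $\kappa>1$. For every sufficiently large $N$, a deterministic exciting input $u_N$ is fixed.~$\hfill\Box$
\end{assumption}

Under this assumption $F$ is Schur. We choose the coordinates so that $(F,G)$ is input normal, and define $V,\tau,\tau_{\mathbb R}$ by \eqref{tau}. Let
\[
\rho:=\sqrt{\kappa-1},\qquad
\mathcal B(\varrho):=\{\begin{pmatrix}\Lambda\Pi&0\end{pmatrix}\mid\|\Lambda\|\leq\varrho\}.
\]
For $d=0$ we set $\tau:=0$ and $\mathcal B(\varrho):=\{0\}$. A statement holds \emph{for long records} if it holds on an event whose probability tends to one as $N\to\infty$. Limits in $\sigma$ are taken with $N$ and $\bar w$ fixed.

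\begin{lemma}
\label{LemLim}
Let Assumption~\ref{AssW} hold, and let $0<\rho_-<\rho<\rho_+$. For long records:
\begin{enumerate}
\item[\emph{i})] $\mathcal B(\rho_-)\subseteq\Sigma$ for all inputs and all $\sigma$;
\item[\emph{ii})] for the input $u_N$ and any neighbourhood of $\mathcal B(\rho_+)$, the matrix $Z$ has full row rank and $\Sigma$ lies in that neighbourhood for all sufficiently small $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $W=\sigma\bar W$, $\Xi=\sigma\bar\Xi$ and $M:=\col(\bar W,\bar\Xi)$. Choose $\epsilon>0$ with
\[
(1+\epsilon)(1+\rho_-^2)\leq\kappa\leq(1-\epsilon)(1+\rho_+^2).
\]
Up to a geometrically decaying term, the columns of $M$ form a stationary ergodic process with identity covariance. Hence $MM^\top/N\to I$ almost surely. If $MM^\top\preceq(1+\epsilon)NI$, then \eqref{core} holds for $\|\Lambda\|\leq\rho_-$. This proves \emph{i}).

For the input $u_N$, the rows of $Z$ other than $\Xi$ have the form $Z_0+\sigma Z_1$. Here $Z_1$ does not depend on $\sigma$, and $Z_0$ is deterministic with full row rank $\tilde n-d+m$. Let $Q$ be the orthogonal projector onto the row space of $Z_0$. Every row of $M$ has zero mean and covariance at most $\max\{1,\tau\}I_N$. So the expectation of $\tr(MQM^\top)$ is bounded uniformly in $N$. By Markov's inequality, for long records
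\begin{equation}
\label{proj}
M(I-Q)M^\top\succeq(1-\epsilon)NI .
\end{equation}
In particular $\col(Z_0,\bar\Xi)$ has full row rank, and so has $Z$ for small $\sigma$.

For $\Delta\in\Sigma$, let $\Lambda$ be the block of $\Delta$ which multiplies $\Xi$, and let $\sigma\Delta_1$ be the remaining block. Then
\[
\|\bar W-\Lambda\bar\Xi-\Delta_1(Z_0+\sigma Z_1)\|^2\leq\kappa N .
\]
By the rank property, $(\Delta_1,\Lambda)$ is bounded uniformly as $\sigma\to0$, so $\sigma\Delta_1\to0$. Every limit point satisfies $\|\bar W-\Lambda\bar\Xi-\Delta_1Z_0\|^2\leq\kappa N$. Multiplying the matrix inside the norm by $I-Q$ from the right and using \eqref{proj} gives $(1-\epsilon)(1+\|\Lambda\|^2)\leq\kappa$. Hence $\|\Lambda\|\leq\rho_+$, which proves \emph{ii}).
\end{proof}

\begin{theorem}
\label{ThmPerf}
Let Assumption~\ref{AssW} hold with $r:=\sqrt{(\kappa-1)\tau}<1$. Consider the $H_2$ case, or the $H_\infty$ case with $\tilde D=0$, and let $J_{\lim}:=J(\mathcal B(\rho))$.
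\begin{enumerate}
\item[\emph{i})] Let $\epsilon>0$. For long records, $J(\Sigma)\geq J_{\lim}-\epsilon$ for all inputs and all $\sigma$, while $\limsup_{\sigma\to0}J(\Sigma)\leq J_{\lim}+\epsilon$ for the input $u_N$.
\item[\emph{ii})] The limit satisfies
\begin{equation}
\label{twosided}
\frac{J_\star}{\sqrt{1-r^2}}\leq J_{\lim}\leq\frac{J_\star}{1-r}.
\end{equation}
In particular, if $J_\star>0$, then $J_{\lim}=J_\star$ if and only if $d=0$.
\item[\emph{iii})] In the $H_\infty$ case, if $V(\zeta)^*V(\zeta)=\tau I$ for all $\zeta$, then $J_{\lim}=J_\star/(1-r)$.
\end{enumerate}
\end{theorem}

\emph{Proof of Theorem~\ref{ThmPerf}:}
Stabilizability gives $J_\star<\infty$. For $d=0$ we have $J(\mathcal B(\varrho))=J_\star$ for all $\varrho$, and only the last paragraph of this proof is needed. Let $d\geq1$.

For $\beta\geq0$, let $h(\beta)$ be the infimum of the level over all $(K,P,\theta)$ which satisfy
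\begin{equation}
\label{nom}
|A_K^0x+Ev|_P^2-|x|_P^2+\theta|C_Kx|^2+\beta^2|\Pi x|^2<|v|^2
\end{equation}
for all $(x,v)\neq0$. Clearly $h(\beta)\geq h(0)=J_\star$. Inequality \eqref{nom} makes $A_K^0$ Schur. Insert $x=(\zeta I-A_K^0)^{-1}Ev$, for which $\Pi x=V(\zeta)v$. With $T_K:=C_K(\zeta I-A_K^0)^{-1}E$ this gives
\begin{equation}
\label{freq}
\theta\,T_K^*T_K+\beta^2V^*V\prec I\quad\text{for all }\zeta .
\end{equation}
Thus \eqref{nom} requires $\beta^2\tau<1$.

Conversely, let $\tau<\tau'$ and $c:=1-\beta^2\tau'>0$. The bounded real lemma gives $P_\xi\succ0$ with
\[
|F\xi+Gv|_{P_\xi}^2-|\xi|_{P_\xi}^2+|\xi|^2\leq\tau'|v|^2 .
\]
Let $(K,P,\theta)$ be a certificate for $\{0\}$. Add $c$ times its inequality to $\beta^2$ times the last one. This shows that $(K,\,cP+\beta^2\Pi^\top P_\xi\Pi,\,c\theta)$ satisfies \eqref{nom}. In both cases the level has grown by a factor of at most $c^{-1/2}$. Letting $\tau'\to\tau$, we obtain
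\begin{equation}
\label{hb}
J_\star\leq h(\beta)\leq J_\star/\sqrt{1-\beta^2\tau}\qquad(\beta^2\tau<1).
\end{equation}

Let $0<\varrho<\tau^{-1/2}$. By Lemma~\ref{LemS}, $(K,P,\theta)$ is a certificate for $\mathcal B(\varrho)$ if and only if, for some $a\in(0,1)$, the triple $(K,P/a,\theta/a)$ satisfies \eqref{nom} with $\beta^2=\varrho^2/(1-a)$. The level of the first triple is $a^{-1/2}$ times that of the second. Hence
\begin{equation}
\label{formula}
J(\mathcal B(\varrho))=\inf_{\varrho<\beta<\tau^{-1/2}}\frac{h(\beta)}{\sqrt{1-\varrho^2/\beta^2}} .
\end{equation}

Take $\varrho=\rho$. The lower bound in \eqref{twosided} follows from \eqref{hb} and $\rho^2/\beta^2>r^2$. The upper bound follows with $\beta^2=\rho/\sqrt\tau$, for which $\beta^2\tau=\rho^2/\beta^2=r$. This proves \emph{ii}).

Under the hypothesis of \emph{iii}), \eqref{freq} gives $\theta J_\star^2\leq\theta\|T_K\|_\infty^2<1-\beta^2\tau$. So the upper bound in \eqref{hb} is an equality. Then \emph{iii}) follows from \eqref{formula} and
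\begin{equation}
\label{amgm}
(1-\beta^2\tau)(1-\rho^2/\beta^2)\leq1-2r+r^2 .
\end{equation}

Next, $J(\mathcal B(\varrho))$ is continuous on $(0,\tau^{-1/2})$. If $J_\star=0$, it vanishes there. Otherwise, by \eqref{formula},
\[
J(\mathcal B(\varrho))^{-2}=\sup_{0<\beta<\tau^{-1/2}}(1-\varrho^2/\beta^2)\,h(\beta)^{-2}
\]
is a finite, positive and convex function of $\varrho^2$.

To prove \emph{i}), choose $\rho_-<\rho<\rho_+$ so that $J(\mathcal B(\rho_\pm))$ is within $\epsilon$ of $J_{\lim}$. The lower estimate follows from Lemma~\ref{LemLim}\emph{i}). A certificate for the compact set $\mathcal B(\rho_+)$ remains valid on a neighbourhood of it, because \eqref{cert} is strict. So the upper estimate follows from Lemma~\ref{LemLim}\emph{ii}).~$\hfill\blacksquare$

\begin{remark}
The lower bound in \eqref{twosided} is attained as well. Take $y_1(t)=w_1(t)$, $y_2(t)=u(t-1)+w_2(t)$, $z(t)=y_2(t-1)$, $l=1$ and $\chi(0)=0$. Then $\xi(t)=y_1(t-1)$ and $\tau=J_\star=1$. In the coordinates $\chi$, choose $K=0$ and $P=\diag(1-\epsilon,1-\epsilon,1/\epsilon)$. Inequality \eqref{nom} then holds whenever $\theta,\beta^2<1-\epsilon$. So $h(\beta)=1$ for all $\beta<1$, and \eqref{formula} gives $J_{\lim}=1/\sqrt{1-r^2}$ in both cases.~$\hfill\Box$
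\end{remark}

\subsection{Exact thresholds and superfluous lags}

\begin{theorem}
\label{ThmThr}
Let Assumption~\ref{AssW} hold with $d\geq1$. The following statements hold for long records.
\begin{enumerate}
\item[\emph{i})] If $\kappa<1+1/\tau$, then $\Sigma$ is quadratically stabilizable for the input $u_N$ and all small $\sigma$. If $\kappa>1+1/\tau$, it is not quadratically stabilizable for any input and any $\sigma$.
\item[\emph{ii})] If $\kappa<1+1/\tau_{\mathbb R}$, then any gain $K$ which stabilizes the true plant stabilizes all plants in $\Sigma$, for the input $u_N$ and all small $\sigma$. If $\kappa>1+1/\tau_{\mathbb R}$, then $\Sigma$ contains an unstabilizable plant for every input and every $\sigma$.
\end{enumerate}
The two thresholds are related by $1/\tau\leq1/\tau_{\mathbb R}\leq4/\tau$.
\end{theorem}

\emph{Proof of Theorem~\ref{ThmThr}:}
The positive part of \emph{i}) follows from the $H_2$ case of Theorem~\ref{ThmPerf}, since $J(\Sigma)$ is finite.

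For the negative parts, apply Lemma~\ref{LemLim}\emph{i}) with $\rho_-^2>1/\tau$ and $\rho_-^2>1/\tau_{\mathbb R}$, respectively. In the first case, a common Lyapunov function would pass to the matrices $F+G\Lambda$ as in the proof of Theorem~\ref{ThmAll}, contradicting Remark~\ref{RemSG}. In the second case, use \eqref{tau} and \eqref{hid2}.

For the positive part of \emph{ii}), take $\rho_+>\rho$ with $\rho_+^2<1/\tau_{\mathbb R}$, and let $\Delta\in\mathcal B(\rho_+)$. The matrix $A_K^\Delta$ is block triangular. One diagonal block is the restriction of $A_K^0$ to $\ker\Pi$, and the other is $F+G\Lambda$. Both are Schur. The set of $\Delta$ for which $A_K^\Delta$ is Schur is open, so Lemma~\ref{LemLim}\emph{ii}) applies. The last statement is Lemma~\ref{LemRad}\emph{ii}).~$\hfill\blacksquare$

Thus, in this limit, dropping the common Lyapunov function and allowing arbitrary controllers enlarges the tolerable excess $\kappa-1$ at most fourfold. We can now quantify the effect of superfluous lags.

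\begin{corollary}
\label{CorLag}
Consider a plant of lag $l_0$ for which $\im\mathcal C(A_z,\hat B)\subseteq\im\mathcal C(A_z,B_z)$ at that lag. Let it be modelled with $l=l_0+k$, $k\geq1$, and let the start be undisturbed. Then $d=km_w$, $g=m_w$ and $\tau=\tau_{\mathbb R}=k$. Under Assumption~\ref{AssW}, both thresholds equal $1+1/k$. For $\kappa<1+1/k$ and $\tilde D=0$, the $H_\infty$ limit is
\begin{equation}
\label{lag}
J_{\lim}=\frac{J_\star}{1-\sqrt{k(\kappa-1)}} .
\end{equation}
\end{corollary}
\begin{proof}
A window of length $l$ is in linear bijection with three items: its oldest $l_0$ samples, its last $k$ inputs, and the last $k$ residuals of the disturbance-free equation of lag $l_0$. Along a trajectory, these residuals are $B_ww(t-1),\dots,B_ww(t-k)$. From rest, the first item ranges over the same subspace with and without the disturbance, and the inputs are free. So we may take $\xi(t)=\col(w(t-1),\dots,w(t-k))$. This shift register is input normal, with $V=\col(\zeta^{-1}I,\dots,\zeta^{-k}I)$ and $V^*V=kI$. Lemma~\ref{LemRad}\emph{ii}) gives $\tau_{\mathbb R}=k$. The rest follows from Theorems~\ref{ThmPerf} and \ref{ThmThr}.
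\end{proof}

\begin{proposition}
\label{PropSharp}
If $g$ divides $d$, the number $1+g/d$ in Theorem~\ref{ThmAll}\emph{i}) cannot be lowered. In Theorem~\ref{ThmAll}\emph{ii}), the number $2$ cannot be lowered for $d=g$. For $g=1$, the threshold there cannot be replaced for all large $d$ by $1+c/d$ with $c<2$.
\end{proposition}
\begin{proof}
Under Assumption~\ref{AssW}, for each $\kappa'<\kappa$ we have $\Omega\succeq\kappa'WW^\top$ for long records. By Theorem~\ref{ThmThr}, the first two claims therefore follow from Corollary~\ref{CorLag}. For the third, it suffices to find plants with $g=1$, $d\to\infty$ and $\limsup\tau_{\mathbb R}/d\leq(1+\epsilon)/2$, for any given $\epsilon>0$.

Let $\lambda_1,\dots,\lambda_d$ lie in the open unit disc and be closed under conjugation. Consider the scalar plant $\prod_i(1-\lambda_iq^{-1})(y-u)=w$, where $q^{-1}$ is the delay, with $l=d$ and $\chi(0)=0$. Here $\xi$ represents the window of $y-u$, and the $\lambda_i$ are the eigenvalues of $F$. For $R:=(I-\bar\zeta F)^{-1}$, input normality gives $VV^*=R+R^*-I$. Taking the trace,
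\[
|V(\zeta)|^2=d\,\varphi(\omega),\qquad
\varphi(\omega):=\frac1d\sum_{i=1}^d\frac{1-|\lambda_i|^2}{|\zeta-\lambda_i|^2}.
\]

Fix $\eta\in(0,\pi/2)$ with $\pi/(\pi-2\eta)<1+\epsilon$. Average the Poisson kernel above over the points $\lambda$ of a fixed modulus with $\eta\leq|\arg\lambda|\leq\pi-\eta$. The average is at most $\pi/(\pi-2\eta)$ for all $\omega$. At $\omega=0,\pi$ it tends to zero as the modulus tends to one. A symmetric Riemann sum thus gives a finite list of $\lambda_i$ with $\varphi<1+\epsilon$ everywhere and $\varphi<1/2$ near $0$ and $\pi$. Repeating the list makes $d$ arbitrarily large and leaves $\varphi$ unchanged.

A minimizer in \eqref{tau} satisfies $\Lambda V(\zeta)=1$ for some $\zeta$, and hence $\Lambda\re V(\zeta)=1$. By \eqref{Psi}, $|S|\leq1/|\sin\omega|$. At this $\zeta$,
\begin{align*}
\tau_{\mathbb R}\leq|\re V|^2&=\tfrac12\big(|V|^2+\re S\big)\\
&\leq\min\big\{d\varphi,\ \tfrac12\big(d\varphi+1/|\sin\omega|\big)\big\}.
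\end{align*}
Use the first term near $0$ and $\pi$, and the second elsewhere. This gives $\tau_{\mathbb R}\leq(1+\epsilon)d/2+O(1)$.
\end{proof}

Since $\tau\geq d$ for these plants, the constant $4$ in Theorem~\ref{ThmThr} cannot be replaced by a number below $2$. We have not determined its best value.

\section{Example}

We return to the plant used in \cite{source,li}, and tilt its disturbance matrix to $B_w=\col(b,1)$:
\begin{align*}
y_1(t)&=y_2(t-1)+2u_1(t-1)+bw(t),\\
y_2(t)&=y_2(t-1)-y_2(t-2)+y_1(t-2)\\
&\quad+u_s(t-1)-u_s(t-2)+w(t),\\
z(t)&=y_1(t-1)-w(t),
\end{align*}
where $u_s:=u_1+u_2$. Here $n=3$ and $p=m=l=2$. The choice in \cite{source} is $b=0$ and $\kappa=1.35$. We assume an undisturbed start.

The subspace $\mathcal R_0\subset\mathbb R^8$ has dimension seven. It is the kernel of the functional $y_1(t-1)-y_2(t-2)-2u_1(t-2)$, whose value along trajectories is $bw(t-1)$. So $d=0$ for $b=0$. For every $b\neq0$ we have $d=1$, $\xi(t)=w(t-1)$ and $\tau=\tau_{\mathbb R}=1$.

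We first compute the model-based $H_2$ level. Under every gain $K$, the impulse response from $w$ to $z$ begins with $-1,b,1$. The remaining terms vanish if $2u_1(t)$ cancels the part of $y_2(t)$ which is determined by $\chi(t)$. The input $u_s$ can then stabilize the second equation, since $\lambda^2-\lambda+1$ and $\lambda-1$ are coprime. Thus $J_\star^2=1+b^2$, and the optimal $H_2$ norm is $\sqrt{2+b^2}$. For $b=0$, Theorem~\ref{ThmPerf} gives the limit $\sqrt2$. This agrees with the value $1.414$ reported in \cite{source}.

Let $b\neq0$ and $\kappa<2$. Sum \eqref{nom}, with $\theta=0$, over two steps from $x(0)=0$ with $v(0)=1$ and $v(1)=0$. This gives $|x(2)|_P^2\leq1-\beta^2$, while $C_Kx(2)=1$. Hence $h(\beta)^2\geq1/(1-\beta^2)$. By \eqref{formula}, \eqref{amgm} and \eqref{twosided}, the limit $\mu_{\lim}$ of the certified $H_2$ norm satisfies
\begin{equation}
\label{ex}
1+\frac{1}{(1-\rho)^2}\leq\mu_{\lim}^2\leq1+\frac{1+b^2}{(1-\rho)^2}.
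\end{equation}
The limit is therefore discontinuous at $b=0$. For $\kappa=1.35$, an arbitrarily small tilt raises it from $1.414$ to more than $2.64$.

Table~\ref{Tab} evaluates \eqref{ex}. It also lists the factor in \eqref{lag} for $b=0$ and $l=2+k$, which applies to every performance output with $\tilde D=0$ and $J_\star>0$. All entries are values of these formulas, and no simulation is involved.

\begin{table}[h!]
\renewcommand{\arraystretch}{1.3}
\caption{Limits for long records and vanishing noise. A dash means that $\Sigma$ contains an unstabilizable plant.}
\label{Tab}
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{$\mu_{\lim}$ for $l=2$} & \multicolumn{3}{c|}{$H_\infty$ factor $J_{\lim}/J_\star$}\\
$\kappa$ & $b=0$ & $b\to0$ & $l=3$ & $l=4$ & $l=5$\\
\hline
1.05 & 1.414 & 1.631 & 1.288 & 1.462 & 1.632\\
1.20 & 1.414 & 2.067 & 1.809 & 2.721 & 4.436\\
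1.35 & 1.414 & 2.645 & 2.449 & 6.122 & --\\
1.60 & 1.414 & 4.548 & 4.436 & -- & --\\
\hline
\end{tabular}
\end{center}
\end{table}

Theorem~\ref{ThmAll} also covers short records. For $b=0$ and $l=5$, its first threshold is $4/3$. With the bound $1.35N\sigma^2$, the LMIs are then infeasible for every $N$, every input and every disturbance of energy at most $N\sigma^2$, however small $\sigma>0$ is.

\section{CONCLUSIONS}
In this paper we have shown that the condition $n=pl$, which the synthesis LMIs no longer need, returns as a limit on what the data can certify when every output is disturbed. For general $B_w$, the deciding quantity is the number of disturbance-only modes. If there are such modes, a sufficiently loose energy bound defeats every experiment. For white disturbances and long records we obtained the exact thresholds and the performance loss which remains as the noise vanishes. These results concern guarantees for all consistent plants, and a controller may perform better on the true plant. Since stronger excitation does not remove the limits, better guarantees require a tighter description of the disturbance or more prior knowledge of the plant.

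\end{document}
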